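# THE SIGNS OF THE FIRST PROJECTIVE DIRECTION

Claude

*Autonomous unpublished manuscript*

When the single index model fails, semiparametric least squares targets the first projective direction, which gives the best ridge approximation to the regression function. This paper asks whether its coefficients have the right signs when the regression function is increasing in every covariate. They need not, even for an additive regression on two independent exponential covariates. For independent covariates with symmetric log-concave densities, however, replacing the coefficients of any direction by their absolute values is shown to increase the fitted values in the convex order. For such covariates some first projective direction therefore has the right signs, and all do if the regression function is strictly increasing. Among densities satisfying a mild regularity condition, log-concavity is necessary once there are three independent covariates, and the family of symmetric log-concave densities cannot be enlarged. For nondegenerate Gaussian covariates, a first projective direction with the right signs is guaranteed if and only if no correlation is negative.

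*MSC2020 subject classifications.* Primary 62G08, 60E15; secondary 62E10.

*Key words and phrases.* Index models, projection pursuit, misspecification, sign reversal, log-concavity, convex order.

## 1. Introduction.

Let $Y$ be a response with finite variance, let the covariate vector $\mathbf X$ have a density on $\mathbb R^d$, and write $\mu(\mathbf X)=E(Y|\mathbf X)$. The projective approximation of $\mu$ in the direction $\mathbf b\neq\mathbf 0$ is

$$g(u|\mathbf b)=E(Y|\mathbf b^T\mathbf X=u).\tag{1.1}$$

A *first projective direction* is a vector $\boldsymbol\vartheta$ that minimizes the mean squared error of this approximation or, equivalently, maximizes

$$J(\mathbf b)=E\big[g(\mathbf b^T\mathbf X|\mathbf b)^2\big].\tag{1.2}$$

A maximizer always exists (Lemma B.1), and its nonzero multiples define the same direction. Finding it is the first step of projection pursuit regression [Friedman and Stuetzle (1981)], and it is the population target of the semiparametric least squares method of Ichimura (1993). Its estimation outside the single index model (SIM) is studied by Hall (1989) and Akritas (2016). The latter paper advocates it as a summary that remains interpretable when the SIM is only an approximation.

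The first thing one reads from a fitted index is the signs of its coefficients. Call a function *increasing* if it is nondecreasing in each coordinate. If $\mu$ is increasing, the average derivative of Stoker (1986) has no negative coordinate. If the covariates are also independent, neither does the linear least squares slope. The first projective direction is different because its link is unrestricted: a nonmonotone function of a contrast might fit better than every function of a positive combination.

This does happen. Let $X_1,X_2$ be independent standard exponential variables, and let

$$\mu(\mathbf x)=e^{ax_1}+e^{ax_2},\qquad 0<a<1/2.\tag{1.3}$$

The two covariates play identical roles, and both raise the response. Yet, as $a\uparrow1/2$, the first projective direction tends to $(1,-1)^T$. In the limit it accounts for $8/9$ of the variance of $\mu(\mathbf X)$, while the best direction with nonnegative coefficients accounts for $1/2$; see Example 3.1. The objective of this paper is to find covariate distributions that exclude such reversals, and to determine which of their features are needed.

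**DEFINITION 1.1.** The vector $\mathbf X$ is *sign preserving* if every increasing $\mu$ with $E\mu(\mathbf X)^2<\infty$ has a first projective direction with no negative coordinate.

Thus, if $\mathbf X$ is not sign preserving, there is an increasing regression function all of whose first projective directions have two coefficients of opposite signs. A regression function that decreases in $x_j$ is handled by replacing $X_j$ with $-X_j$.

We show that independent covariates with symmetric log-concave densities are sign preserving. This covers any combination of uniform, normal, logistic and Laplace covariates, with no smoothness or additivity required of $\mu$. The result comes from a rearrangement inequality that compares $\mathbf b$ with $|\mathbf b|=(|b_1|,\dots,|b_d|)^T$. We also prove two converses for *regular* variables. By this we mean variables with a finite mean and a density of bounded variation that is continuous and positive on an open interval and zero outside it. Three or more independent regular covariates can be sign preserving only if all are log-concave, and an asymmetric log-concave covariate produces a reversal when it is paired with an independent Laplace covariate. Finally, we characterize the sign preserving Gaussian vectors.

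**REMARK 1.1.** The closest earlier results appear to be the monotonicity theorem of Efron (1965), its application to regression by Hwang and Stefanski (1994), and its extension to dependent pairs by Saumard and Wellner (2018). They give conditions for $g(\cdot|\mathbf b)$ to be increasing for a fixed nonnegative $\mathbf b$, and do not compare different directions. For independent standard normal covariates, $J(\mathbf b)\le J(|\mathbf b|)$ can be obtained by the interpolation of Slepian (1962), since for a unit vector $\mathbf b$ one has $J(\mathbf b)=E[\mu(\mathbf X)\mu(\mathbf X')]$ with $(\mathbf X,\mathbf X')$ Gaussian and of cross-covariance $\mathbf b\mathbf b^T$. That argument is specific to the normal distribution, and we know of no earlier version even for two uniform covariates.

Section 2 states the inequality, and Section 3 contains the main results. The inequality is proved in Section 4, and the main results in Sections 5–7. Appendix A treats the example (1.3), and Appendix B collects auxiliary lemmas.

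## 2. Comparison of projective approximations.

Throughout, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ denote the $L^2$ norm and inner product of random variables, and $\Pi_{\mathbf b}$ denotes conditional expectation given $\mathbf b^T\mathbf X$. Functions of $\mathbf x$ are identified with the corresponding functions of $\mathbf X$, so that $J(\mathbf b)=\|\Pi_{\mathbf b}\mu\|^2$. Inequalities between vectors are coordinatewise, and a density is called symmetric if it is symmetric about some point.

### 2.1. *Efron's theorem.*

Efron (1965) showed that if $X_1,\dots,X_d$ are independent with log-concave densities, and $\phi$ is increasing and integrable, then

$$u\mapsto E\big[\phi(\mathbf X)\,\big|\,X_1+\dots+X_d=u\big]\quad\text{is increasing;}\tag{2.1}$$

see also Saumard and Wellner (2018), Theorem 3.3. By rescaling, and integrating out the coordinates with $b_j=0$, it follows that $g(\cdot|\mathbf b)$ is increasing whenever $\mu$ is increasing and $\mathbf b\ge\mathbf 0$. If $\mathbf b$ has mixed signs, $g(\cdot|\mathbf b)$ may oscillate. A comparison of $\mathbf b$ with $|\mathbf b|$ must therefore deal with level sets that are not half-lines.

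### 2.2. *The inequality.*

**PROPOSITION 2.1.** *Let $X_1,\dots,X_d$ be independent with symmetric log-concave densities, and let $\mathbf b\ne\mathbf 0$. Let the Borel set $D\subset\mathbb R$ and $c\in[-\infty,\infty]$ satisfy $P(\mathbf b^T\mathbf X\in D)=P(|\mathbf b|^T\mathbf X>c)$. Then, for every increasing and integrable $\mu$,*

$$E\big[\mu(\mathbf X)I(\mathbf b^T\mathbf X\in D)\big]\le E\big[\mu(\mathbf X)I(|\mathbf b|^T\mathbf X>c)\big].\tag{2.2}$$

The proof is given in Section 4. Relation (2.2) is a comparison of information of the kind studied by Lehmann (1988) and Athey and Levin (2018). Here the unknown state is the vector $\mathbf X$, and the less informative signal $\mathbf b^T\mathbf X$ is not monotone in it.

**COROLLARY 2.1.** *For $\mathbf X$, $\mathbf b$ and $\mu$ as in Proposition 2.1, and every convex $\Phi$,*

$$E\,\Phi(\Pi_{\mathbf b}\mu)\le E\,\Phi(\Pi_{|\mathbf b|}\mu).\tag{2.3}$$

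*In particular, $J(\mathbf b)\le J(|\mathbf b|)$.*

PROOF. For $\lambda\in\mathbb R$ take $D=\{u:g(u|\mathbf b)>\lambda\}$ and the matching $c$. Then

$$\begin{aligned}E(\Pi_{\mathbf b}\mu-\lambda)_+&=E[(\mu-\lambda)I(\mathbf b^T\mathbf X\in D)]\\&\le E[(\mu-\lambda)I(|\mathbf b|^T\mathbf X>c)]\le E(\Pi_{|\mathbf b|}\mu-\lambda)_+ .\end{aligned}\tag{2.4}$$

Since the two projections have the same mean, this is equivalent to (2.3). □

**REMARK 2.1.** The comparison is not tied to squared error. For binary $Y$, the choices $\Phi(z)=z\log z+(1-z)\log(1-z)$ and $\Phi(z)=\max(z,1-z)$ show that passing from $\mathbf b$ to $|\mathbf b|$ increases neither the optimal expected deviance nor the optimal misclassification probability.

## 3. The main results.

**THEOREM 3.1.** *Let $X_1,\dots,X_d$ be independent with symmetric log-concave densities, and let $\mu$ be increasing and square integrable.*

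1. *If $\boldsymbol\vartheta$ is a first projective direction, then so is $|\boldsymbol\vartheta|$, and the projective approximation in the latter direction is increasing. In particular, $\mathbf X$ is sign preserving.*
2. *Suppose that $\mu$ depends only on the coordinates in a nonempty set $\mathcal R$, and is strictly increasing in each of them. Then every first projective direction, multiplied by $-1$ if necessary, satisfies $\vartheta_j\ge0$ for $j\in\mathcal R$ and $\vartheta_j=0$ for $j\notin\mathcal R$.*
3. *If the function $\mu$ in part 2 is also Lipschitz, then $\vartheta_j>0$ for all $j\in\mathcal R$.*

The conditions on $\mathbf X$ are unaffected by changing the signs of covariates. Hence, if a nonconstant Lipschitz $\mu$ is strictly increasing, strictly decreasing or constant in each coordinate, the first projective direction reproduces this pattern exactly, up to a common sign. Part 1 also shows that, for these covariates and increasing $\mu$, requiring a monotone link, as in Balabdaoui, Durot and Jankowski (2019), costs nothing in population risk, however far $\mu$ is from the SIM.

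The next theorem shows what is lost without log-concavity or symmetry. Regularity was defined in Section 1; every variable with a log-concave density is regular.

**THEOREM 3.2.**

1. *Let $d\ge3$, and let $X_1,\dots,X_d$ be independent and regular. If $\mathbf X$ is sign preserving, then every $X_j$ has a log-concave density.*
2. *Let $Z$ have a log-concave density, and let $T$ be an independent standard Laplace variable. If $(T,Z)$ is sign preserving, then $Z$ is symmetric about its mean.*

**COROLLARY 3.1.** (a) *Three or more independent, regular, symmetric covariates are sign preserving if and only if all their densities are log-concave.*

(b) *Let $Z$ be regular, let $T_1,T_2$ be standard Laplace, and let the three be independent. Then $(T_1,T_2,Z)$ is sign preserving if and only if the density of $Z$ is symmetric and log-concave.*

The corollary follows from the two theorems and the fact, shown at the start of Section 6, that subvectors inherit the property. By part (b), the symmetric log-concave densities form a maximal family of regular densities all of whose products are sign preserving. We do not claim that every sign preserving product distribution has symmetric factors, and we do not classify the case $d=2$.

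**EXAMPLE 3.1.** Consider (1.3) with independent standard exponential covariates, and let $a\uparrow1/2$. It is shown in Appendix A that all first projective directions converge to the direction of $(1,-1)^T$, and that

$$\max_{\mathbf b}\frac{\operatorname{Var}(\Pi_{\mathbf b}\mu)}{\operatorname{Var}(\mu)}\to\frac89,\qquad \max_{\mathbf b\ge\mathbf 0}\frac{\operatorname{Var}(\Pi_{\mathbf b}\mu)}{\operatorname{Var}(\mu)}\to\frac12 .$$

The last result describes the effect of dependence in the Gaussian case.

**THEOREM 3.3.** *A Gaussian vector with nonsingular covariance matrix $\boldsymbol\Sigma$ is sign preserving if and only if all entries of $\boldsymbol\Sigma$ are nonnegative.*

This is the same condition that Pitt (1982) found to characterize associated Gaussian vectors.

## 4. Proof of Proposition 2.1.

After a translation, the densities are even. We may assume that the common probability of the two events in (2.2) lies in $(0,1)$. By truncation and the addition of a constant, we may also assume that $\mu$ is bounded and nonnegative. If $\mathbf b\ge\mathbf 0$ or $\mathbf b\le\mathbf 0$, then (2.2) holds because $\Pi_{\mathbf b}\mu$ is an increasing function of $|\mathbf b|^T\mathbf X$. Otherwise, set

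$$U=\sum_{b_j>0}b_jX_j,\qquad V=\sum_{b_j<0}|b_j|X_j .$$

These variables are independent, with even log-concave densities $p$ and $q$. Applying (2.1) to each of the two blocks shows that $E[\mu(\mathbf X)|U=u,V=v]$ is increasing on the open rectangle that carries $(U,V)$.

Let $P$ now denote the distribution of $(U,V)$, and put

$$B=\{(u,v):u-v\in D\},\qquad H=\{(u,v):u+v>c\},$$

so that $P(B)=P(H)$. By integration over level sets, it suffices to show that

$$\Delta(A)\equiv P(A\cap H)-P(A\cap B)\ge0\tag{4.1}$$

for every set $A\subset\mathbb R^2$ whose indicator is increasing.

The idea is to minimize $\Delta$ over staircases. At a minimum, $B$ and $H$ occupy the same measure of each edge. A one-dimensional inequality then shows that $H$ stays ahead as the edge slides along the diagonal.

### 4.1. *A one-dimensional inequality.*

The following lemma combines a shift inequality [cf. Bobkov (1999)] with the isoperimetric property of half-lines for symmetric log-concave measures [Bobkov (1996)]. The short proof is included for completeness.

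**LEMMA 4.1.** *Let the probability measure $\nu$ have a positive, even, log-concave density $p$. If $K$ is a Borel set and $L$ is an interval with $\nu(K)=\nu(L)$, then*

$$\nu(K+y)\le\nu(L+[-y,y])\qquad\text{for all }y>0.$$

PROOF. We may assume that $m=\nu(K)\in(0,1)$. Let $F$ be the distribution function of $\nu$, and set $R_y(z)=F(F^{-1}(z)+y)$ for $z\in[0,1]$. The ratio $p(x+y)/p(x)$ is nonincreasing in $x$. Hence the Neyman–Pearson lemma gives

$$\nu(K+y)=\int_Kp(x+y)\,dx\le R_y(m).$$

For the same reason, $R_y$ is concave and $R_{-y}$ is convex. The endpoints of $L$ are $F^{-1}(z)$ and $F^{-1}(z+m)$ for some $z\in[0,1-m]$, so

$$\nu(L+[-y,y])=R_y(z+m)-R_{-y}(z).$$

The right-hand side is concave in $z$. By the symmetry of $p$, it equals $R_y(m)$ at both $z=0$ and $z=1-m$. It is therefore at least $R_y(m)$. □

### 4.2. *Proof of relation* (4.1) *for staircases.*

Suppose first that $p$ and $q$ are positive on $\mathbb R$, and hence continuous. Let $\nu$ be the distribution of $U$. Fix $n$, and consider the sets

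$$A=\bigcup_{j=1}^n(\alpha_j,\infty)\times(\beta_j,\infty),\qquad \alpha_j,\beta_j\in[-\infty,\infty].\tag{4.2}$$

Since $\Delta(A)$ is continuous on the compact parameter space $[-\infty,\infty]^{2n}$, it has a minimum. It is enough to prove (4.1) for a minimizing $A$.

If $A$ is empty or is the whole plane, then $\Delta(A)=0$. Otherwise, discard the empty and the redundant quadrants, and label the rest so that $\alpha_1<\dots<\alpha_k$ and $\beta_1>\dots>\beta_k$. Set $\alpha_{k+1}=\beta_0=\infty$. Apart from its corners, the boundary of $A$ consists of the horizontal edges $(\alpha_j,\alpha_{j+1})\times\{\beta_j\}$ with $\beta_j$ finite, and the vertical edges $\{\alpha_j\}\times(\beta_j,\beta_{j-1})$ with $\alpha_j$ finite.

Each line of slope one meets $A$ in an open half-line starting on this boundary. Thus the half-strips

$$S_e=\{\mathbf z+(y,y):\mathbf z\in e,\ y>0\},$$

where $e$ ranges over the edges, partition $A$ up to a null set. It will be shown that $\Delta(S_e)\ge0$ for every $e$.

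Let $e=(l,r)\times\{\beta\}$ be a horizontal edge, where $l$ and $r$ may be infinite. For $v\in\mathbb R$ put

$$K_v=(l,r)\cap(D+v),\qquad L_v=(l,r)\cap(c-v,\infty).$$

Both $\nu(K_v)$ and $\nu(L_v)$ are continuous in $v$, by the continuity of translation in $L^1$. Moving the edge to a nearby height $\beta'$ gives another set of the form (4.2), and changes $\Delta$ by

$$\int_\beta^{\beta'}[\nu(K_v)-\nu(L_v)]\,q(v)\,dv .$$

Since $A$ is a minimizer and $q(\beta)>0$, it follows that

$$\nu(K_\beta)=\nu(L_\beta).\tag{4.3}$$

Now consider the horizontal sections at height $\beta+y$, with $y>0$. The section of $S_e\cap B$ is $K_\beta+y$, because $B$ is invariant under translation by $(y,y)$. The section of $S_e\cap H$ is

$$(l+y,\ r+y)\cap(c-\beta-y,\ \infty).\tag{4.4}$$

If $l+y\ge c-\beta-y$, then (4.4) is all of $(l+y,r+y)$, and so contains $K_\beta+y$. If not, it equals $(c-\beta-y,r+y)$, and so contains $L_\beta+[-y,y]$. In both cases its $\nu$-measure is at least $\nu(K_\beta+y)$, where the second case uses (4.3) and Lemma 4.1. Integration against $q(\beta+y)\,dy$ gives $\Delta(S_e)\ge0$.

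Vertical edges are treated in the same way, with $U$ and $V$ interchanged and $-D$ in place of $D$. Summing over the edges proves (4.1) for all sets (4.2).

### 4.3. *Proof of relation* (4.1) *in general.*

Let $A$ have an increasing indicator. Its interior is the union of the open quadrants whose corners are rational points of $A$. Its boundary is null, since it meets each line of slope one in at most one point. Thus (4.1) holds for $A$ when $p$ and $q$ are positive.

For general $p$ and $q$, let $P_n$ be obtained by convolving each with the $N(0,1/n)$ density. The new densities are positive, even and log-concave, and $P_n\to P$ in total variation. Choose $H_n=\{u+v>c_n\}$ with $P_n(H_n)=P_n(B)$. Because $H_n$ and $H$ are nested, $P(H_n\triangle H)=|P(H_n)-P(H)|\to0$. Taking limits in $P_n(A\cap B)\le P_n(A\cap H_n)$ completes the proof. □

## 5. Proof of Theorem 3.1.

Part 1 follows from Corollary 2.1 and Section 2.1. For the other parts, center the covariates.

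Consider part 2. For $j\in\mathcal R$, strict monotonicity gives

$$\operatorname{Cov}(\mu(\mathbf X),X_j\,|\,\mathbf X_{-j})>0\quad\text{almost surely,}\tag{5.1}$$

where $\mathbf X_{-j}$ omits the $j$th coordinate. Hence $\operatorname{Cov}(\mu,X_j)>0$, so $\max J>(E\mu)^2$, and $\Pi_{\boldsymbol\vartheta}\mu$ is not constant. Write $\boldsymbol\vartheta^T\mathbf X=U+W$, where $U$ collects the terms with $j\in\mathcal R$. Then $U$ is not zero. If $W$ were not zero, Lemma B.2 would show that dropping it strictly increases $J$. Thus $\vartheta_j=0$ for $j\notin\mathcal R$, and we may assume that $\mathcal R=\{1,\dots,d\}$.

Suppose that $\boldsymbol\vartheta$ has mixed signs. By part 1,

$$0=J(|\boldsymbol\vartheta|)-J(\boldsymbol\vartheta)=2\int\big[E(\Pi_{|\boldsymbol\vartheta|}\mu-\lambda)_+-E(\Pi_{\boldsymbol\vartheta}\mu-\lambda)_+\big]\,d\lambda .$$

The integrand is continuous and nonnegative, so equality holds throughout (2.4) for every $\lambda$. Take $\lambda=E\mu$. The events $B=\{\boldsymbol\vartheta^T\mathbf X\in D\}$ and $H=\{|\boldsymbol\vartheta|^T\mathbf X>c\}$ in (2.4) then have the same probability, which lies in $(0,1)$, and $E(\mu|B)=E(\mu|H)$.

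By Proposition 2.1, $E(\phi|B)\le E(\phi|H)$ for every bounded increasing $\phi$. By the theorem of Strassen (1965), this implies that there are random vectors $\mathbf X'\le\mathbf X''$ distributed as $\mathbf X$ given $B$ and given $H$, respectively. Since $\mu$ is strictly increasing and $E\mu(\mathbf X')=E\mu(\mathbf X'')$, we get $\mathbf X'=\mathbf X''$ almost surely. Hence $B=H$ up to a null set. In the coordinates of Section 4, this says that $I(u-v\in D)=I(u+v>c)$ almost everywhere on an open rectangle cut by the line $u+v=c$. That is impossible, because the left-hand side is constant on lines of slope one. This proves part 2.

For part 3, let $\boldsymbol\vartheta\ge\mathbf 0$ and suppose that $\vartheta_j=0$ for some $j\in\mathcal R$. Set $U=\boldsymbol\vartheta^T\mathbf X$ and $g=g(\cdot|\boldsymbol\vartheta)$. Let $\tilde\mu$ be the average of $\mu$ over the coordinates at which $\boldsymbol\vartheta$ vanishes. For large $C$, both $\tilde\mu$ and $C\boldsymbol\vartheta^T\mathbf x-\tilde\mu$ are increasing. By (2.1), $g$ is increasing and Lipschitz on the support of $U$; extend it to a Lipschitz function on $\mathbb R$. Since $U$ has a density and does not involve $X_j$, dominated convergence gives

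$$\frac{d}{dt}\big\|\mu-g(U+tX_j)\big\|^2\Big|_{t=0}=-2E\big[g'(U)\operatorname{Cov}(\mu,X_j|\mathbf X_{-j})\big].$$

This is negative, by (5.1) and the fact that $g$ is not constant. It contradicts the optimality of $\boldsymbol\vartheta$. □

## 6. Proof of Theorem 3.2.

For independent covariates, a subvector of a sign preserving vector is sign preserving. Indeed, let $\mu$ depend only on the subvector, and let $\boldsymbol\vartheta\ge\mathbf 0$ be a first projective direction in $\mathbb R^d$. By Lemma B.2, deleting its other coordinates does not decrease $J$. If nothing remains after the deletion, then $\max J=(E\mu)^2$ and every direction is optimal.

### 6.1. *Proof of part 1.*

It suffices to take $d=3$, to center the covariates, and to show that $X_1$ is log-concave. Let $p_j$ be the density of $X_j$, and let $\mathcal I_j$ be the open interval on which it is positive. Put

$$\zeta_j(x)=\arctan x-E\arctan X_j,\qquad \tau_j=E[X_j\zeta_j(X_j)]>0 .$$

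For $s>0$ and a bounded function $\phi(x_1,x_2)$, define

$$N_s^\phi(u)=\int\phi(u-sx,x)\,p_1(u-sx)\,p_2(x)\,dx,\qquad f_s=N_s^1.\tag{6.1}$$

Thus $f_s$ is the density of $X_1+sX_2$, it is positive exactly on $\mathcal I_1+s\mathcal I_2$, and $N^\phi_s(u)/f_s(u)=E(\phi|X_1+sX_2=u)$. In Section 6.2 it is shown that, for all $\beta,\delta>0$ and $\psi=\delta\zeta_1(x_1)+\zeta_2(x_2)$,

$$N_\beta^\psi/f_\beta\quad\text{is increasing on }\mathcal I_1+\beta\mathcal I_2.\tag{6.2}$$

Letting $\delta\to0$, it follows that

$$r_\beta(u)=\frac{E\big[\zeta_2(X_2)\{p_1(u-\beta X_2)-p_1(u)\}\big]}{\beta f_\beta(u)}$$

is increasing. Now let $\beta\to0$. Then $f_\beta\to p_1$ locally uniformly on $\mathcal I_1$, and $r_\beta f_\beta\to-\tau_2p_1'$ in the sense of distributions. Moreover, $r_\beta f_\beta$ is bounded in $L^1(\mathbb R)$, because $p_1$ has bounded variation.

The increasing functions $r_\beta$ are therefore locally bounded on $\mathcal I_1$, uniformly for small $\beta$. By Helly's theorem, a subsequence converges to an increasing function $r$, and $-\tau_2p_1'=rp_1$ on $\mathcal I_1$. Hence $\log p_1$ is locally Lipschitz, with the nonincreasing derivative $-r/\tau_2$. This proves part 1.

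### 6.2. *Proof of relation* (6.2).

Suppose that (6.2) fails. We construct an increasing regression function whose first projective directions are all near $(1,\beta,0)^T$, and in which $X_3$ acts where the fitted link decreases on average. This will force a negative coefficient on $X_3$.

By Lemma B.3, the function $h=N_\beta^\psi/f_\beta$ is locally absolutely continuous, so $h'<0$ on a set of positive measure. Hence there is a nonnegative $\chi\in C_c^\infty(\mathcal I_1\times\mathcal I_2)$ with $E[h'(X_1+\beta X_2)\chi]<0$. Choose a compact interval $\mathcal I\subset\mathcal I_1+\beta\mathcal I_2$ whose interior contains the values of $x_1+\beta x_2$ on the support of $\chi$. For $s$ near $\beta$, the function $N_s^\chi$ vanishes outside $\mathcal I$, and $f_s$ is uniformly bounded below on $\mathcal I$. For such $s$ set

$$\Lambda_s(\phi)=-\int_{\mathcal I}\frac{N_s^\phi}{f_s}\,(N_s^\chi)'\,du .$$

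Integration by parts gives $\Lambda_\beta(\psi)<0$. By Lemma B.3, $\Lambda_s(\psi)$ is continuous in $s$.

*Step 1: Fixing the first two coefficients.* Let $g_0$ be a smooth, increasing, nonconstant function that vanishes on a neighborhood of $\mathcal I$, and whose derivative has compact support in $\mathcal I_1+\beta\mathcal I_2$. Set

$$\phi_0=g_0(x_1+\beta x_2),\qquad\mu_0=\phi_0+\epsilon\psi .$$

Choose $w\in C_c^\infty(\mathcal I_1\times\mathcal I_2)$ with $\int w\,g_0'(x_1+\beta x_2)\,dx_1dx_2=1$. For a unit vector $\mathbf b=(b_1,b_2,0)^T$, consider

$$\omega_{\mathbf b}=\frac{b_1\partial_2w-b_2\partial_1w}{p_1(x_1)p_2(x_2)}.$$

These functions are uniformly bounded. The numerator integrates to zero along each line $b_1x_1+b_2x_2=\text{const}$, so $\Pi_{\mathbf b}\omega_{\mathbf b}=0$. Integration by parts gives $\langle\omega_{\mathbf b},\phi_0\rangle=b_2-\beta b_1$. Therefore

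$$|b_2-\beta b_1|\le C_0\|\phi_0-\Pi_{\mathbf b}\phi_0\|\tag{6.3}$$

for a constant $C_0$.

For small $\epsilon$, the projection of $\mu_0$ in the direction $(1,\beta,0)^T$ is not constant. By Lemma B.2, every first projective direction $\mathbf b$ of $\mu_0$ then has $b_3=0$. Comparison with $(1,\beta,0)^T$ gives $\|\mu_0-\Pi_{\mathbf b}\mu_0\|\le\epsilon\|\psi\|$, and so $\|\phi_0-\Pi_{\mathbf b}\phi_0\|\le2\epsilon\|\psi\|$. By (6.3), $\mathbf b$ is a multiple of $(1,s,0)^T$ with $|s-\beta|\le C\epsilon$, where $C$ does not depend on $\epsilon$.

Next, let $c_0>0$ be the distance from $\mathcal I$ to the support of $g_0$. For $u\in\mathcal I$, relation (6.1) and $E|X_2|<\infty$ give

$$|N_s^{\phi_0}(u)|\le\|g_0\|_\infty\|p_1\|_\infty\,P\big(|s-\beta||X_2|\ge c_0\big)=o(|s-\beta|).$$

Hence $\Lambda_s(\mu_0)=\epsilon\Lambda_\beta(\psi)+o(\epsilon)$, uniformly for $s$ in $\mathcal N=[\beta-2C\epsilon,\beta+2C\epsilon]$. Fix $\epsilon>0$ so small that

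$$\sup_{s\in\mathcal N}\Lambda_s(\mu_0)<0.\tag{6.4}$$

*Step 2: Expansion in the third coefficient.* Let

$$\mu_\eta=\mu_0+\eta\,\chi(x_1,x_2)\zeta_3(x_3).$$

Both partial derivatives of $\mu_0$ are bounded away from zero on the support of $\chi$. Thus $\mu_\eta$ is increasing for $0\le\eta\le\eta_0$, for some $\eta_0>0$.

Let $J_\eta(s,t)$ be the criterion (1.2) for $\mu_\eta$ at $(1,s,t)^T$. Then $J_\eta(s,t)=\int N^2/f$, where

$$N(u)=E\big[N_s^{\mu_0}(u-tX_3)+\eta\zeta_3(X_3)N_s^\chi(u-tX_3)\big],\qquad f(u)=Ef_s(u-tX_3).$$

By Lemma B.3, the functions $N_s^{\mu_0},N_s^\chi,f_s$, $s\in\mathcal N$, lie in a compact subset of $W^{1,1}(\mathbb R)$. Uniformly for $G$ in such a set, $\|G(\cdot-y)-G+yG'\|_{L^1}/|y|$ is bounded, and tends to zero as $y\to0$. Since $EX_3=E\zeta_3(X_3)=0$, it follows that, as $t\to0$,

$$N=N_s^{\mu_0}-\eta\tau_3t\,(N_s^\chi)'+o(t),\qquad f=f_s+o(t)\tag{6.5}$$

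in $L^1(\mathbb R)$, uniformly in $s\in\mathcal N$.

Let $m_0$ bound all the functions $|\mu_\eta|$, and set $\Psi(x,y)=\sup_{|z|\le m_0}(2zx-z^2y)$. This function is Lipschitz on $\mathbb R^2$. When $y>0$ and $|x|\le m_0y$, it equals $x^2/y$ and satisfies

$$0\le\Psi(x+v,y)-\Psi(x,y)-2vx/y\le\min(v^2/y,\ 4m_0|v|)$$

for all $v$. Substitute (6.5) into $J_\eta=\int\Psi(N,f)$. The functions $(N_s^\chi)'$ are uniformly integrable and supported in $\mathcal I$, where $f_s$ is bounded below. Hence, for each fixed $\eta$,

$$J_\eta(s,t)=J_0(s,0)+2\eta\tau_3t\,\Lambda_s(\mu_0)+o(t),\qquad\text{uniformly in }s\in\mathcal N.\tag{6.6}$$

*Step 3: The reversal.* Let $J^*$ be the maximum of the criterion for $\mu_0$. By (6.4) and (6.6), there is $t_0>0$ such that $J_{\eta_0}(s,t)\le J^*$ on $\mathcal N\times[0,t_0]$. The same bound holds for $J_0$, and $J_\eta(s,t)$ is convex in $\eta$. Therefore $J_\eta\le J^*$ on $\mathcal N\times[0,t_0]$ for all $\eta\in[0,\eta_0]$. On the other hand, for any $\eta>0$, (6.6) gives $J_\eta(s,t)>J^*$ when $s$ is optimal for $\mu_0$ and $t<0$ is small.

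As $\eta\to0$, the criterion for $\mu_\eta$ converges uniformly to that for $\mu_0$. By Step 1 and Lemma B.1, for small $\eta>0$ every first projective direction of $\mu_\eta$ is a multiple of $(1,s,t)^T$ with $s\in\mathcal N$ and $|t|<t_0$. By the preceding paragraph, $t<0$. This contradicts sign preservation and proves (6.2).

### 6.3. *Proof of part 2.*

Standardize $Z$ to mean zero and variance one. Let $M(t)=Ee^{tZ}$. The set $\mathcal T=\{t:M(t)<\infty\}$ is an open interval containing zero, because an integrable log-concave function has exponential tails. Define

$$\rho(t)=\frac{M(t/2)^2}{M(t)}\ \text{ for }t\in\mathcal T,\qquad \rho(t)=0\ \text{ for }t\in[-\infty,\infty]\setminus\mathcal T.\tag{6.7}$$

Parameterize the directions by $T+tZ$, where $t=\pm\infty$ stands for $Z$, and let $Q(t)=\|E(Z|T+tZ)\|^2$. This function is even, continuous and at most one.

It is also strictly increasing on $(0,\infty)$. Indeed, let $0<s<t$. Characteristic functions show that $T/s$ is distributed as $T/t+W$, where $W$ is independent of $(T,Z)$, is zero with probability $s^2/t^2$, and is otherwise distributed as $T/s$. Lemma B.2, applied with $U=Z+T/t$, gives $Q(s)<Q(t)$.

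For $0<a<1/2$ and $k>0$, let $\phi_a(x)=e^{ax}/\|e^{aT}\|$, and consider the two increasing regression functions

$$\mu^\pm=\pm\phi_a(\pm T)+\sqrt k\,Z .$$

As $a\uparrow1/2$, the variables $\phi_a(\pm T)$ have norm one and their $L^2$ mass escapes to infinity, so they tend to zero weakly. By Lemma B.1, the variables $E(Z|T+tZ)$ form a compact subset of $L^2$. The cross terms in the criteria for $\mu^\pm$ thus vanish uniformly in $t$. In the notation of Lemma B.4, these criteria are

$$K_a(\pm t)+kQ(t)+o(1).$$

Sign preservation says that each attains its maximum on $[0,\infty]$. Letting $a\uparrow1/2$ and using Lemma B.4, we obtain

$$\max_{t\in[0,\infty]}[\rho(t)+kQ(t)]=\max_{t\in[0,\infty]}[\rho(-t)+kQ(t)]\equiv v(k).\tag{6.8}$$

Both maxima are attained, at limit points of maximizers of the approximating criteria. Let $t_+(k)$ and $t_-(k)$ be points at which they are attained.

As $t\to0$, we have $\rho(t)=1-t^2/4+o(t^2)$, while

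$$Q(t)\ge\big(E[Z\operatorname{sign}(T+tZ)]\big)^2=t^2+o(t^2).$$

Let $1/4<k<1$. Then $v(k)>1$, which forces $t_\pm(k)>0$ and $\pm t_\pm(k)\in\mathcal T$. The convex function $v$ is differentiable outside a countable set, and where it is differentiable, $Q(t_+(k))=v'(k)=Q(t_-(k))$. For such $k$ the two maximizers have a common value $t(k)$, and (6.8) gives

$$\rho(t(k))=\rho(-t(k)).\tag{6.9}$$

We claim that $t=t(k)$ determines $k$. By (2.1), both $h(u)=E(Z|Z+T/t=u)$ and $u-h(u)$ are increasing, so $h$ is Lipschitz. The function

$$Q_t(s)=1-\|Z-h(Z+T/s)\|^2$$

is therefore differentiable at $s=t$. It satisfies $Q_t\le Q$, with equality at $t$. Hence $\rho+kQ_t$ is maximized at $t$, and $\rho'(t)+kQ_t'(t)=0$. Since $\rho'(t)/\rho(t)=(\log M)'(t/2)-(\log M)'(t)<0$, this equation determines $k$.

Thus (6.9) holds at uncountably many points of $\mathcal T\cap(-\mathcal T)$. By analyticity, $\rho$ is even near zero. In terms of the cumulants $\kappa_n$ of $Z$,

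$$\log\rho(t)=\sum_{n\ge2}(2^{1-n}-1)\kappa_nt^n/n! .$$

So all odd cumulants vanish, $M$ is even near zero, and $Z$ is symmetric. □

## 7. Proof of Theorem 3.3.

We may take the covariates to have mean zero and variance one.

### 7.1. *Sufficiency.*

Suppose that all entries of $\boldsymbol\Sigma$ are nonnegative. The first projective directions with $\mathbf b^T\boldsymbol\Sigma\mathbf b=1$ form a nonempty compact set. Choose one, $\mathbf b$, for which the sum of the coordinates of $\boldsymbol\Sigma\mathbf b$ is largest.

We use the decomposition of Moreau (1962). Let $\mathbf b_+$ be the projection of $\mathbf b$ on the nonnegative orthant, in the inner product defined by $\boldsymbol\Sigma$, and let $\mathbf b_-=\mathbf b_+-\mathbf b$. The optimality conditions for the projection are

$$\boldsymbol\Sigma\mathbf b_-\ge\mathbf 0,\qquad\mathbf b_+^T\boldsymbol\Sigma\mathbf b_-=0 .$$

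By hypothesis, $\boldsymbol\Sigma\mathbf b_+\ge\mathbf 0$ as well. Suppose that $\mathbf b_-\ne\mathbf 0$. We claim that $J(\mathbf b_++\mathbf b_-)\ge J(\mathbf b)$.

This is clear if $\mathbf b_+=\mathbf 0$. Otherwise, $U=\mathbf b_+^T\mathbf X$ and $V=\mathbf b_-^T\mathbf X$ are independent normal variables, and

$$\mathbf X=\frac{\boldsymbol\Sigma\mathbf b_+}{\operatorname{Var}U}\,U+\frac{\boldsymbol\Sigma\mathbf b_-}{\operatorname{Var}V}\,V+\mathbf W,$$

with $\mathbf W$ independent of $(U,V)$. Hence $E(\mu|U=u,V=v)$ is increasing, and the claim follows from Corollary 2.1 applied to $(U,V)$.

Thus $\mathbf b_++\mathbf b_-=\mathbf b+2\mathbf b_-$ is another normalized first projective direction. The coordinates of $\boldsymbol\Sigma\mathbf b_-$ have a positive sum, contrary to the choice of $\mathbf b$. Therefore $\mathbf b=\mathbf b_+\ge\mathbf 0$.

### 7.2. *Necessity.*

Suppose that $\varrho=\Sigma_{12}<0$. Any $\mathbf b^T\mathbf X$ is the sum of a linear function of a given subvector and an independent normal variable. The latter is nondegenerate if $\mathbf b$ has a nonzero coordinate outside the subvector. So, by Lemma B.2, if $\mu$ depends only on a subvector and has a nonconstant projection, all its first projective directions are supported on that subvector. We may therefore take $d=2$.

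Let $\chi$ be smooth, equal to one on $[-R,R]$, zero outside $[-R-2,R+2]$, and monotone on each half-line, with $|\chi'|\le1$. Set

$$\psi(\mathbf x)=\chi(x_1)\tanh x_2+\int_{-\infty}^{x_1}|\chi'(u)|\,du .$$

Then $0\le\partial_1\psi\le2I(|x_1|>R)$ and $0\le\partial_2\psi\le1$. With $\mathbf e=(1,0)^T$, as $R\to\infty$,

$$\gamma\equiv\langle\Pi_{\mathbf e}(\partial_1\psi+\varrho\,\partial_2\psi),\partial_2\psi\rangle\to\varrho\,\|E(\tanh'X_2|X_1)\|^2<0 .$$

Fix $R$ with $\gamma<0$. Let $g_0$ be smooth, increasing and nonconstant, with $g_0'$ compactly supported in $(R+3,\infty)$, and put $\mu=g_0(x_1)+\epsilon\psi$.

Suppose that for each small $\epsilon>0$ this increasing function has a first projective direction $\mathbf b\ge\mathbf 0$, normalized by $\mathbf b^T\boldsymbol\Sigma\mathbf b=1$. The only first projective direction of $g_0(x_1)$ is $\mathbf e$, so $\mathbf b\to\mathbf e$ as $\epsilon\to0$.

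Write $U=\mathbf b^T\mathbf X$ and $g=g(\cdot|\mathbf b)$. Since $\mathbf X-\boldsymbol\Sigma\mathbf bU$ is independent of $U$, the function $g$ is smooth with bounded derivatives, and $g'(U)=\Pi_{\mathbf b}(\mathbf b^T\boldsymbol\Sigma\nabla\mu)$. Varying $\mathbf b$ with $g$ held fixed gives $E[(\mu-g(U))g'(U)\mathbf X]=\mathbf 0$. Gaussian integration by parts, together with $E[(\mu-g(U))g''(U)]=0$, turns this into

$$E[g'(U)^2]\,\mathbf b=E[g'(U)\nabla\mu].$$

The second coordinate of this identity is

$$E[g'(U)^2]\,b_2=\epsilon(\boldsymbol\Sigma\mathbf b)_1\langle\Pi_{\mathbf b}g_0'(X_1),\partial_2\psi\rangle+\epsilon^2\langle\Pi_{\mathbf b}(\mathbf b^T\boldsymbol\Sigma\nabla\psi),\partial_2\psi\rangle.\tag{7.1}$$

By Lemma B.1, $E[g'(U)^2]\to E[g_0'(X_1)^2]>0$, and the last inner product tends to $\gamma$. The first inner product equals $E[g_0'(X_1')\partial_2\psi(\mathbf X)]$, where $\mathbf X$ and $\mathbf X'$ are conditionally independent and identically distributed given $U$. Because the supports of $g_0'$ and $\chi$ are at least one apart, it is at most

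$$\|g_0'\|_\infty P(|X_1'-X_1|\ge1)\le2\|g_0'\|_\infty\operatorname{Var}(X_1|U)=O(b_2^2).$$

Hence (7.1) reads $(E[g_0'(X_1)^2]+o(1))\,b_2=\epsilon^2(\gamma+o(1))$. This gives $b_2<0$ for small $\epsilon$, a contradiction. □

## APPENDIX A: PROOF OF THE CLAIMS IN EXAMPLE 3.1

Rescale (1.3) to $\phi_a(X_1)+\phi_a(X_2)$, with $\phi_a$ as in Lemma B.4. Its mean tends to zero and its variance to two. In the direction $(1,t)^T$ the criterion is

$$K_a(t)+K_a(1/t)+2C_a(t),$$

where $C_a(t)\ge0$ is the inner product of the projections of the two summands. For exponential $Z$, formula (6.7) gives $\rho(t)=1-t^2/(2-t)^2$ for $t<1$, and $\rho(t)=0$ for $t\ge1$.

For $t<0$, relation (2.1) shows that one of the two projections is increasing, and the other decreasing, in $X_1+tX_2$. Hence $C_a(t)\le(E\phi_a(X_1))^2\to0$. For $t\in[0,\infty]$, we have $C_a(t)^2\le K_a(t)K_a(1/t)$. This tends to zero uniformly by Lemma B.4, because $\rho(t)\rho(1/t)=0$. By the same lemma, the limiting maxima and maximizers are those of $\rho(t)+\rho(1/t)$.

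On $[0,\infty]$ this function has maximum one. At $t=-s<0$ it equals $2-x^2-y^2$, where $x=s/(2+s)$ and $y=1/(1+2s)$. Now

$$x+y=1-\frac{3s}{2s^2+5s+2}\ge\frac23,$$

with equality only at $s=1$, where $x=y=1/3$. The overall maximum is therefore $16/9$, attained only at $t=-1$. Dividing by the limiting variance gives the result. □

## APPENDIX B: SOME LEMMAS

**LEMMA B.1.** *If $\mathbf X$ has a density $p$ and $\phi(\mathbf X)\in L^2$, then $\mathbf b\mapsto\Pi_{\mathbf b}\phi$ is continuous from $\mathbb R^d\setminus\{\mathbf 0\}$ to $L^2$. In particular, a first projective direction exists.*

PROOF. Projections are contractions, so we may take $\phi$ bounded. Let $\mathbf b_n\to\mathbf b$. For bounded continuous $h$ we have $h(\mathbf b_n^T\mathbf X)\to h(\mathbf b^T\mathbf X)$ in $L^2$. By approximation, $\Pi_{\mathbf b_n}\Pi_{\mathbf b}\phi\to\Pi_{\mathbf b}\phi$.

It remains to treat $e=\phi-\Pi_{\mathbf b}\phi$. Write $\Pi_{\mathbf b_n}e=h_n(\mathbf b_n^T\mathbf X)$ with $|h_n|\le\|e\|_\infty$, and $\mathbf b_n^T=\mathbf b^T\mathbf A_n$ with $\mathbf A_n$ tending to the identity. Since $\Pi_{\mathbf b}e=0$,

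$$\|\Pi_{\mathbf b_n}e\|^2=\int h_n(\mathbf b^T\mathbf y)\left[\frac{(ep)(\mathbf A_n^{-1}\mathbf y)}{|\det\mathbf A_n|}-(ep)(\mathbf y)\right]d\mathbf y .$$

The expression in brackets tends to zero in $L^1(\mathbb R^d)$. □

**LEMMA B.2.** *If $\phi\in L^2$ and $W$ is independent of $(\phi,U)$, then $\|E(\phi|U+W)\|\le\|E(\phi|U)\|$. Suppose also that $U$ has a density that is positive on an open interval and zero outside it, and that the absolutely continuous part of the distribution of $W$ has a positive density on some open interval. Then the inequality is strict unless $E(\phi|U)$ is constant.*

PROOF. The inequality follows from $E(\phi|U,W)=E(\phi|U)\equiv g(U)$. Equality implies that $g(U)=h(U+W)$ almost surely, for some $h$. Then $\arctan g(u)=\arctan h(u+w)$ almost everywhere on the product of the two intervals. Applying $\partial_u-\partial_w$ in the sense of distributions shows that $g$ is constant. □

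**LEMMA B.3.** *Let $p_1$ have bounded variation, and let $\phi$ be bounded, with a bounded continuous gradient. Then the map $s\mapsto N_s^\phi$ of* (6.1) *is continuous from $(0,\infty)$ to $W^{1,1}(\mathbb R)$, the space of integrable functions with integrable derivative. In particular, it is continuous in the supremum norm.*

PROOF. The functions $u\mapsto\phi(u-sx,x)p_1(u-sx)$ are bounded in $L^1$ and in total variation, uniformly in $s$ and $x$. Hence the linear map $p_2\mapsto N_s^\phi$ is bounded from $L^1$ to the space $BV$ of integrable functions of bounded variation, uniformly in $s$. Since $W^{1,1}$ is closed in $BV$, it suffices to consider $p_2\in C_c^\infty$. In that case, write

$$N_s^\phi(u)=\int\frac1s\,\phi\Big(x,\frac{u-x}{s}\Big)p_2\Big(\frac{u-x}{s}\Big)\,p_1(x)\,dx .$$

As a function of $u$, the factor multiplying $p_1(x)$ belongs to $W^{1,1}$. It is continuous in $s$ in that norm, and is bounded in that norm uniformly in $x$ and locally uniformly in $s$. Dominated convergence completes the proof. □

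**LEMMA B.4.** *Let $T$ be standard Laplace or standard exponential, and let $Z$ be independent of $T$, with a log-concave density $q$. Let $\rho$ be as in* (6.7)*. Set $\phi_a(x)=e^{ax}/\|e^{aT}\|$ and*

$$K_a(t)=\|E(\phi_a(T)|T+tZ)\|^2,$$

*where $t=\pm\infty$ means conditioning on $Z$. If $a_n\uparrow1/2$ and $t_n\to t\in[-\infty,\infty]$, then*

$$K_{a_n}(t)\to\rho(t)\qquad\text{and}\qquad\limsup K_{a_n}(t_n)\le\rho(t).$$

PROOF. The density of $T$ is $c\,e^{-x}w(x)$, where $c$ is a constant and $w$ is increasing, takes values in $[0,1]$, and equals one on $(0,\infty)$. Let $c_a=\|e^{aT}\|^{-1}$. For each fixed $x$, as $a\uparrow1/2$,

$$E[\phi_a(T)^2I(T\le x)]\to0,\qquad c\,c_a^2\int_x^\infty e^{(2a-1)u}du\to1.\tag{B.1}$$

Consider first finite $t$. The variable $S=T+tZ$ has density $c\,e^{-u}M_u(t)$, where $M_u(t)=E[e^{tZ}w(u-tZ)]$. For $u>0$ this is continuous in $t$, by bounded convergence, and it increases to $M(t)\le\infty$ as $u\to\infty$.

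Let $\phi_{a,R}=\phi_a(T)I(|Z|\le R)$, so that $\|\phi_a(T)-\phi_{a,R}\|^2=P(|Z|>R)$. For $u>|t|R$,

$$E(\phi_{a,R}|S=u)=\frac{c_ae^{au}\,m}{M_u(t)},\qquad m=E\big[e^{(1-a)tZ}I(|Z|\le R)\big].$$

Fix $u_0>|t|R$. The contribution of $\{S\le u_0\}$ to $\|E(\phi_{a,R}|S)\|^2$ is at most $E[\phi_a(T)^2I(T\le u_0+|t|R)]$. Thus (B.1) gives

$$\frac{m^2}{M(t)}+o(1)\le\|E(\phi_{a,R}|S)\|^2\le\frac{m^2}{M_{u_0}(t)}+o(1),$$

locally uniformly in $t$. Letting $n$, then $u_0$, and then $R$ tend to infinity proves both assertions for finite $t$.

For infinite $t$, note that $K_a(\pm\infty)=(E\phi_a(T))^2\to0$. It remains to consider finite $t_n$ with $|t_n|\to\infty$. Fix $x>0$, and set

$$S_n=T+t_nZ,\qquad G_n=\{T>x,\ q(Z)\le2q(Z+x/t_n)\}.$$

The substitution $(T,Z)\mapsto(T-x,Z+x/t_n)$ leaves $S_n$ unchanged, and shows that

$$E[h(S_n)^2I(G_n)]\le2e^{-x}\|h(S_n)\|^2$$

for every $h$. Moreover,

$$E[\phi_{a_n}(T)^2I(G_n^c)]\le E[\phi_{a_n}(T)^2I(T\le x)]+2\|q-q(\cdot+x/t_n)\|_{L^1}\to0 .$$

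Applying the Cauchy–Schwarz inequality on $G_n$ and on its complement gives

$$\langle\phi_{a_n}(T),h(S_n)\rangle\le\big[(2e^{-x})^{1/2}+o(1)\big]\|h(S_n)\|,$$

uniformly in $h$. Hence $\limsup K_{a_n}(t_n)\le2e^{-x}$, and $x$ is arbitrary. □
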